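# A Deterministic Linear-Query Algorithm with Nearly Optimal Ratio for Monotone k-Submodular Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-submodular function assigns a value to $k$ disjoint subsets of a set of $n$ items and has diminishing returns. We study the maximization of a monotone $k$-submodular function, $k\ge2$, under one knapsack constraint in the value oracle model. Tang and Wang obtained the ratio 0.328 with $O(n^3k^2)$ queries, and Wang later obtained $\frac12$ with the same number of queries. For every fixed $\epsilon>0$, we give a deterministic algorithm that makes $O(nk)$ queries and has ratio $\min\{1-\frac1e,\frac{k}{2k-1}\}-\epsilon$. The hidden constant depends only on $\epsilon$, and is doubly exponential in a polynomial of $1/\epsilon$.

By known hardness results, the ratio is optimal up to $\epsilon$ for every fixed $k$, even among randomized algorithms with polynomially many queries. The dependence on $n$ and $k$ is also optimal, since every constant ratio requires $\Omega(nk)$ queries.

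## 1 Introduction

Let $V$ be a ground set of $n$ items. A set function $g:2^V\to\mathbb R$ is *submodular* if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$ for all $X,Y\subseteq V$. In the $k$-submodular setting, each chosen item must also be placed in one of $k$ *dimensions*. Write $[k]=\{1,\dots,k\}$, and let $(k+1)^V$ be the set of $k$-tuples of pairwise disjoint subsets of $V$. A function $f:(k+1)^V\to\mathbb R$ is *$k$-submodular* [9] if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)$$
for all $\mathbf x=(X_1,\dots,X_k)$ and $\mathbf y=(Y_1,\dots,Y_k)$. Here the $d$-th component of $\mathbf x\sqcap\mathbf y$ is $X_d\cap Y_d$, and that of $\mathbf x\sqcup\mathbf y$ is $(X_d\cup Y_d)\setminus\bigcup_{i\ne d}(X_i\cup Y_i)$. The function is *monotone* if enlarging the components never lowers its value. Two standard applications are the following [13].

- **Influence maximization.** The items are users of a network, and the dimension of a user is the topic that the user is asked to spread.
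- **Sensor placement.** The items are locations, and the dimension of a location is the kind of sensor installed there.

In *$k$-submodular knapsack maximization* (kSKM), each item $a$ has a cost $c(a)$, and we maximize $f$ subject to the chosen items costing at most $B$ in total. Throughout, $k\ge2$, the function $f$ is monotone and vanishes on the empty tuple, and the costs and the budget are non-negative integers. An oracle returns the value of any tuple, feasible or not.

**Our contributions.**

Let
$$\alpha_k=\min\Big\{1-\frac1e,\ \frac{k}{2k-1}\Big\},$$
so that $\alpha_2\approx0.632$, $\alpha_3=\frac35$ and $\alpha_4=\frac47$. We give a deterministic $(\alpha_k-\epsilon)$-approximation for the monotone kSKM with $O_\epsilon(nk)$ queries (Theorems 1 and 2). The notation $O_\epsilon$ hides a factor that depends only on $\epsilon$. The table compares deterministic algorithms.

| Reference | Ratio | Queries |
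|---|---|---|
| Tang and Wang [15] | $0.328$ | $O(n^3k^2)$ |
| Ha, Pham and Tran [8] | $\frac13-\epsilon$ | $O_\epsilon(nk)$ |
| Xiao *et al.* [19] | $0.432$ | $O(n^6k^5)$ |
| Wang [17] | $\frac12-\epsilon$ | $\tilde O_\epsilon(n^2k^2)$ |
| Wang [17] | $\frac12$ | $O(n^3k^2)$ |
| This paper | $\alpha_k-\epsilon$ | $O_\epsilon(nk)$ |

For each fixed $k$, the choice $\epsilon=\frac1{4k}$ gives a ratio above $\frac12$ with $O(n)$ queries. If $k$ grows while $\epsilon$ stays fixed, the ratio tends to $\frac12-\epsilon$, and the gain over [17] is in the number of queries. The dependence on $\epsilon$ is very large, so the result concerns the complexity of the problem and is not meant for implementation.

The algorithm makes a bounded number of guesses, each with a bounded number of options, and uses linearly many queries between guesses. Two ingredients make this possible. The first is a short list of *batches* of cheap items (Lemma 5). For every optimal solution, some listed batch either earns enough to pay for its cost and for the optimal items it misplaces, or lowers a bounded potential. The second is a linear-query search for the cost scale at which an item should count as cheap (Lemmas 6 and 7). This scale may be far below $B$, because a few optimal items can use almost the whole budget.

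**Organizations.** Section 2 fixes notation and normalizes the instance. Section 3 constructs the batches. Section 4 gives the algorithm for fixed $k$ and its analysis. Section 5 makes the query bound linear in $k$ and shows that the guarantees are tight. Section 6 discusses limitations and open problems.

**Related work.**

Without constraints, greedy has ratio $\frac12$ for monotone functions [18]. Iwata, Tanigawa and Yoshida [10] obtained $\frac k{2k-1}$ by randomization, Oshima [14] derandomized their algorithm, and Chen [3] proved this ratio optimal. For the kSKM, besides the results in the table, Zhou, Huang and Wang [20] obtained $\frac12-\epsilon$ through a multilinear extension. Chen *et al.* [4] gave a randomized $\frac12$-approximation with $O(n^3k^2)$ queries that also covers non-monotone functions. Wang [17] asked whether $\frac12$ can be exceeded for small $k$. For ordinary monotone submodular functions under a knapsack constraint, Ene and Nguyen [6] obtained $1-\frac1e-\epsilon$ with a randomized algorithm making $O_\epsilon(n\log^2n)$ queries.

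We use several ideas from earlier work.

- The exchange argument in Lemma 2 and the choice of a dimension in proportion to marginal gains are due to Ward and Živný [18].
- Guessing the gain of an expensive optimal item and fractionally taking a cheapest substitute comes from [1, 6]. Decreasing thresholds also come from [1].
- The one-pass estimate of the optimum and the query lower bound adapt arguments of Kuhnle [11] and Li *et al.* [12]. Kuhnle also saves queries by grouping items into blocks.
- Growing several disjoint solutions, so that one of them does little harm, follows Buchbinder and Feldman [2].
- Our potential has a changing weight, as in Feldman's distorted objective [7]. Its closest relative is the potential of [4, 5], which adds a resource-dependent multiple of the remaining gap to the current value.

## 2 Preliminaries

As in [15], we identify a tuple with its set of item-dimension pairs, called a *solution*. For a solution $S$, let $U(S)$ be its set of items and $c(S)=c(U(S))$. Two solutions are *compatible* if their union is a solution. For an item set $A$, let $A^d=A\times\{d\}$, and let $S-A$ be $S$ without the pairs whose item lies in $A$. For compatible solutions, write
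$$f(X\mid S)=f(X\cup S)-f(S),\qquad \Delta_{a,d}(S)=f(\{(a,d)\}\mid S).$$
A *best dimension* of $a$ is one that maximizes $\Delta_{a,d}(S)$ for the current $S$. We denote an optimal solution by $OPT$. All ties are broken by a fixed rule.

**Lemma 1** ([18]). *A monotone function $f$ on $(k+1)^V$ is $k$-submodular if and only if $\Delta_{a,d}(S)\ge\Delta_{a,d}(S')$ whenever $S\subseteq S'$, $a\notin U(S')$ and $d\in[k]$.*

Thus $f$ is a monotone submodular set function on the subsets of any one solution. In particular, $f(\cdot\mid S)$ is subadditive, and for $S\subseteq S'$ and $X$ compatible with $S'$,
$$f(X\mid S')\le f(X\mid S)\le\sum_{(a,d)\in X}\Delta_{a,d}(S).\tag{2.1}$$

**Lemma 2.** *Let $S\cup G$ be obtained from $S$ by adding new items one at a time, each in a best dimension. Let $Z$ be a solution with $U(Z)\cap U(S)=\varnothing$, and let $\Gamma$ be the total gain of the added items that belong to $U(Z)$. Then*
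$$f(S\cup Z)\le f(S\cup G)+\Gamma+\sum_{(a,d)\in Z-U(G)}\Delta_{a,d}(S\cup G).$$

*Proof.* Insert the pairs of $G$ into $S\cup Z$ in order, each time first deleting the pair of $Z$ with the same item, if there is one. By Lemma 1, a deletion loses at most the gain of that item in the construction of $G$. An insertion loses nothing. We end at $S\cup G\cup(Z-U(G))$, and (2.1) finishes the proof. □

Delete all items of cost above $B$. Then replace each $c(a)$ by $(n+2)c(a)+1$, and $B$ by $(n+2)B+n+1$. The feasible solutions do not change. Now **all costs are positive integers, and every feasible solution costs at most $B-1$.**

**Lemma 3.** *With $O(nk)$ queries one can find a solution $G$, possibly infeasible, with $f(G)/4\le f(OPT)\le3f(G)$.*

*Proof.* Start with $G=\varnothing$ and scan the items. Add $a$ in a best dimension if its gain is at least $c(a)f(G)/B$. Lemma 2 gives $f(OPT)\le2f(G)+c(OPT)f(G)/B\le3f(G)$.

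If $G$ is feasible, the other bound is immediate. Otherwise, let $X$ be the shortest suffix of $G$ with $c(X)>B$. The acceptance rule gives $f(G)-f(G\setminus X)\ge f(G\setminus X)$, so $f(X)\ge f(G)-f(G\setminus X)\ge f(G)/2$. Since $X$ consists of one pair and a feasible solution, $f(X)\le2f(OPT)$. □

If $f(G)=0$, the empty solution is optimal. Otherwise we divide $f$ by $3f(G)$ and assume from now on that
$$\tfrac1{12}\le f(OPT)\le1.\tag{2.2}$$

Given a feasible solution $O$, order its pairs arbitrarily. The *weight* $\omega(a)$ of an item of $O$ is the gain of its pair over the preceding pairs. Other items have weight zero. The weights are non-negative and sum to $f(O)\le1$. By Lemma 1,
$$f(O-A)\ge f(O)-\omega(A)\qquad\text{for all }A\subseteq V.\tag{2.3}$$

Finally, fix $\epsilon\in(0,\frac12]$ and set
$$\ell=\lceil240/\epsilon\rceil,\quad \delta=1/\ell,\quad L=2\ell,\quad K=40\ell^2,\quad \gamma=\delta/K,\quad Q=(L/\gamma+1)^k,$$
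$$\mu=\frac{\gamma}{QL},\quad \nu=\frac{\gamma\mu}{L},\quad M=\frac{2k^2LK}{\gamma\nu},\quad \eta=\frac{\delta}{LM},\quad N=\frac{LK}{\gamma\eta}.$$
These numbers and their reciprocals are at most $\ell^{O(k)}$. Moreover, $N$ is an integer and $\eta\le\nu/2$. By (2.2), a solution of value at least $\alpha_kf(OPT)-20\delta$ is an $(\alpha_k-\epsilon)$-approximation.

## 3 A useful lemma

We begin with the choice of a dimension. Think of $\theta_d$ as the gain of an item in dimension $d$, and of $\pi_d$ as the fraction of similar optimal items that lie in dimension $d$. The next lemma gives a random dimension that earns at least the optimal average, while the expected value misplaced is at most a $1-\frac1k$ fraction of that average.

**Lemma 4.** *Let $\pi$ be a probability vector on $[k]$, let $\theta\in\mathbb R_{\ge0}^k$, and put $\bar\theta=\sum_d\pi_d\theta_d$. There is a probability vector $p$ with*
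$$\sum_dp_d\theta_d\ge\bar\theta,\qquad\sum_d\pi_d\theta_d(1-p_d)\le\Big(1-\frac1k\Big)\bar\theta.$$

*Proof.* If $\bar\theta=0$, any $p$ works. Otherwise take $p_d=\pi_d\theta_d/\bar\theta$. The two sums equal $\sum_d\pi_d\theta_d^2/\bar\theta$ and $\bar\theta(1-\sum_dp_d^2)$, and both bounds follow from the Cauchy–Schwarz inequality. □

For the rest of this section, let $h$ be a monotone $k$-submodular function on a set $W$ of at most $n$ items, with $h(\varnothing)=0$. Write $h(a,d)=h(\{(a,d)\})$. The costs here are real numbers, and we assume
$$0<c(a)\le\eta,\qquad h(a,d)\le L\,c(a)\qquad\text{for all }a\in W,\ d\in[k].\tag{3.1}$$
The *type* of $a$ is the vector $\theta$ whose $d$-th entry is $h(a,d)/c(a)$ rounded down to a multiple of $\gamma$. There are at most $Q$ types. Algorithm 1 forms disjoint batches within each type.

**Algorithm 1** Batches

```
for each type θ that occurs do
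    A ← the items of type θ
    repeat at most N times
        X ← ∅
        for each a ∈ A, as long as c(X) < η, do
            if h({(a,d)} | X^d) ≥ (θ_d − γ)·c(a) for all d ∈ [k] then
                X ← X ∪ {a}
        list the candidates (X,1), …, (X,k)
        if c(X) < η then go to the next type, else A ← A \ X
```

It lists at most $kQN$ candidates and evaluates $h$ at $O(kNn)$ solutions. Every batch costs at most $2\eta$. We call $X$ *full* if $c(X)\ge\eta$.

For a solution $P$ on $W$, which the algorithm does not know, define
$$Y=\sum_{(a,d)\in P}h(a,d),\qquad \mathrm{loss}(X,d)=\sum_{(a,d')\in P:\ a\in X,\ d'\ne d}h(a,d').$$
For a number $s\in[0,1]$, the *net cost* of $X$ is $\mathrm{net}(X)=c(X)-s\,c(X\cap U(P))\ge0$.

**Lemma 5.** *Assume (3.1), $c(P)\le K$ and $Y>2\delta$, and put $\lambda=(Y-2\delta)/c(P)$. Let $s\in[0,1]$ and $u\in[0,2]$ satisfy $(1-\frac1k)u\le s$. Then some listed candidate $(X,d)$ has one of the following properties.*

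*(a) $X$ is full, and $h(X^d)-u\,\mathrm{loss}(X,d)\ge\lambda\,\mathrm{net}(X)-4\gamma c(X)$.*

*(b) $X$ is not full, and*
$$\sum_{a\in U(P)\setminus X}\big[h(a,d)-h(\{(a,d)\}\mid X^d)\big]\ge\frac{\gamma\nu}{2k}.$$

*Proof.* Let $P_\theta$ be the part of $P$ of type $\theta$, and let $Y_\theta=\sum_{(a,d)\in P_\theta}\theta_dc(a)$. Then $\sum_\theta Y_\theta\ge Y-\gamma K=Y-\delta$. The types with $c(P_\theta)<\mu$ contribute at most $Q\mu L\le\delta$. The other types therefore contribute at least $\lambda c(P)>0$, and we can fix a type $\theta$ with
$$c(P_\theta)\ge\mu,\qquad Y_\theta\ge\lambda\,c(P_\theta).\tag{3.2}$$

Consider the full batches of this type. Let $x$ be their total cost, let $P'$ be the part of $P$ whose items lie in them, and let $z=c(P')\le x$. By construction, each of them satisfies $h(X^d)\ge(\theta_d-\gamma)c(X)$ for every $d$. To obtain (a), it suffices to show that $x>0$ and that, for some $d$,
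$$\sum_{X\text{ full}}\big[h(X^d)-u\,\mathrm{loss}(X,d)\big]\ge\lambda(x-sz)-4\gamma x.\tag{3.3}$$
Indeed, (3.3) is the sum of the inequalities in (a) over these batches.

*Case 1: there are $N$ full batches.* By (3.2), some $d$ has $\theta_d\ge\lambda$. The batches are disjoint, so their total loss is at most $Y\le LK=\gamma N\eta\le\gamma x$. The left side of (3.3) is thus at least $\lambda x-3\gamma x$, which suffices.

*Case 2: there are fewer than $N$ full batches, and $c(P_\theta\setminus P')\ge\nu$.* The last batch $X$ is not full, so its scan examined every remaining item of type $\theta$. It rejected items of $P_\theta$ of total cost at least $\nu-\eta\ge\nu/2$. By Lemma 1, each rejected item $a$ has a dimension $d$ with
$$h(\{(a,d)\}\mid X^d)<(\theta_d-\gamma)c(a)\le h(a,d)-\gamma c(a).$$
All terms in (b) are non-negative, so the $k$ sums in (b) add up to at least $\gamma\nu/2$. Hence (b) holds for some $d$.

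*Case 3: there are fewer than $N$ full batches, and $c(P_\theta\setminus P')<\nu$.* Then $z>\mu-\nu>0$. Let $\pi_d$ be the fraction of the cost of $P'$ that lies in dimension $d$, and let $\bar\theta=\sum_d\pi_d\theta_d$. By (3.2) and $L\nu=\gamma\mu$,
$$\bar\theta\,c(P_\theta)\ge\bar\theta z\ge Y_\theta-L\nu\ge(\lambda-\gamma)c(P_\theta).$$
So $\bar\theta\ge\lambda-\gamma$. Draw $d$ from the distribution $p$ of Lemma 4. Then
$$\mathbb E\sum_{X\text{ full}}h(X^d)\ge(\bar\theta-\gamma)x,$$
$$\mathbb E\sum_{X\text{ full}}\mathrm{loss}(X,d)=\sum_{(a,d')\in P'}(1-p_{d'})h(a,d')\le\Big(1-\frac1k\Big)\bar\theta z+\gamma z.$$
Since $(1-\frac1k)u\le s$ and $u\le2$, the left side of (3.3) has expectation at least
$$\bar\theta(x-sz)-3\gamma x\ge\lambda(x-sz)-4\gamma x.$$
Hence (3.3) holds for some $d$. □

## 4 Algorithm and Approximation Analysis

In Algorithm 2, "guess" means that every option is tried in a separate branch. A branch is abandoned if it asks for a list entry that does not exist.

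Each branch keeps a solution $S$ and a table with $m$ rows and $\ell$ columns. A cell of the table is empty or holds one pair, and the pairs in the table together form a solution. Let $R$ be the solution obtained by choosing one cell from each row, uniformly and independently. For $X$ compatible with the table, define
$$F(X)=\mathbb E\,f(X\cup R).$$
This value is computed exactly with $\ell^m$ queries, so no randomness is used. We define $F(X\mid S)$ in the same way as $f(X\mid S)$.

**Algorithm 2** Guess+Batches

1. Compute the list $\Sigma$ of Lemma 7. Guess $\sigma\in\Sigma$, and divide the costs and the budget by $\sigma$.
2. Run the pass of Section 4.2, which builds solutions $T_1,\dots,T_\ell$ and raises some costs. Guess $T\in\{T_1,\dots,T_\ell\}$ and set $S\leftarrow T$. Call an item outside $U(T)$ *small* if its raised cost is at most $\eta$, and *large* otherwise. Lines 3–6 use the raised costs.
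3. Guess an integer $0\le m\le2K/\eta$, and create an empty table with $m$ rows.
4. For each phase $i=1,\dots,\ell$, perform Lines 5 and 6.
5. Repeat the following a guessed number of times, at most $2K/\eta+M$. Run Algorithm 1 for $h=F(\cdot\mid S)$ on the small items outside $U(S)$, guess a candidate $(X,d)$, and set $S\leftarrow S\cup X^d$.
6. For each row $r=1,\dots,m$, guess $v\in\{0,\delta/m,2\delta/m,\dots,1\}$ and $q\in[km]$. List by non-decreasing cost the pairs $(a,d)$ that have $a$ large, are compatible with the table, and satisfy $F(\{(a,d)\}\mid S)\ge v$. Write the $q$-th pair into cell $(r,i)$.
7. Return the best solution $S\cup R$ that is feasible in the original instance, over all branches and all outcomes of $R$.

**Theorem 1.** *For every $k\ge2$ and $\epsilon\in(0,\frac12]$, Algorithm 2 is a deterministic $(\alpha_k-\epsilon)$-approximation for the monotone kSKM. It makes $2^{(1/\epsilon)^{O(k)}}\cdot n$ queries.*

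We prove the theorem by exhibiting one good branch, in three steps.

- **Step 1.** Section 4.1 shows that for some $\sigma\in\Sigma$, a nearly optimal solution leaves a budget of $\sigma$ unused and, apart from $\ell$ items, costs $O(\ell^2\sigma)$.
- **Step 2.** Section 4.2 spends half of the unused budget to make all marginal densities bounded, as Lemma 5 requires.
- **Step 3.** Section 4.3 specifies the guesses in the $\ell$ phases, and tracks cost and value with two potentials.

### 4.1 Finding the cost scale

We need a covering routine for ordinary submodular functions. It locates a threshold cheaply on large blocks of items, and corrects it as the blocks shrink.

**Lemma 6.** *Let $g$ be a monotone submodular function on a set $W$ of at most $n$ items with positive costs. Suppose $g(\varnothing)=0$ and $g(W)\ge3v>0$, and let $b^*=\min\{c(Z):g(Z)\ge3v\}$. With $O(n)$ queries one can deterministically find $X\subseteq W$ with $g(X)\ge v$ and $c(X)\le18b^*$.*

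*Proof.* Scale $g$ so that $v=1$, and replace it by $\min\{g,3\}$, which is still monotone and submodular. Find the least cost $c_0$ such that the items of cost at most $c_0$ together have value 3. Then $c_0\le b^*\le nc_0$.

Delete the items of cost above $nc_0$, and round each other cost up to the nearest number $2^ic_0/n$ with integer $i\ge0$. The minimum cost of a set of value 3 becomes at most $2b^*+c_0\le3b^*$. It suffices to come within a factor 6 of this minimum under the rounded costs, which take $O(\log n)$ distinct values.

For $0\le j\le J:=\lceil\log_2n\rceil$, partition the items into at most $n/2^j+O(\log n)$ *blocks*, each with at most $2^j$ items of equal cost. A *$(j,b)$-pass* starts with $A=\varnothing$, scans these blocks, and adds a block $E$ if $g(E\mid A)\ge c(E)/b$. An item $a$ in a rejected block has gain at most $2^jc(a)/b$ over the final set. Hence the result satisfies
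$$c(A)\le3b,\qquad g(Z)\le g(A)+2^jc(Z)/b\quad\text{for all }Z.\tag{4.1}$$

Let $v_j=1+\frac1{j+1}$, and let $X$ initially contain all remaining items. Process the levels $j=J,\dots,0$ as follows. Run a $(j,c(X)/6)$-pass. If $g(A)\ge v_j$, call the pass successful, set $X\leftarrow A$, and repeat. Otherwise end the level.

We always have $g(X)\ge1$, and each success reduces $c(X)$ by a factor of at least 2. Let $x_j$ be the cost of $X$ when level $j$ ends. Applying (4.1) to the last pass of that level gives
$$g(Z)\le v_j+6\cdot2^jc(Z)/x_j\quad\text{for all }Z.\tag{4.2}$$
For $j=0$ and $g(Z)=3$, this says that $x_0\le6c(Z)$, as required.

It remains to count the passes. The costs of any two non-empty sets are within a factor $O(n^3)$, so level $J$ has $O(J+1)$ passes. If $A$ is the result of a successful pass at a level $j<J$, then (4.2) for level $j+1$ gives
$$\frac1{(j+1)(j+2)}=v_j-v_{j+1}\le12\cdot2^j\,\frac{c(A)}{x_{j+1}}.$$
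Level $j$ starts at cost $x_{j+1}$, so it has $O(j+1)$ passes. The total number of queries is $\sum_{j\le J}O\big((j+1)(n/2^j+\log n)\big)=O(n)$. □

**Lemma 7.** *With $O(k^2\ell^3n)$ queries one can compute a list $\Sigma$ of at most $k\ell^2+2$ positive numbers with the following property. There are $\sigma\in\Sigma$, a solution $O$ and a set $A$ of at most $\ell$ items such that*
$$f(O)\ge f(OPT)-6\delta,\qquad c(O)\le B-\sigma,\qquad c(O-A)\le38\ell^2\sigma.$$

*Proof.* We grow solutions $G_1,\dots,G_\ell$ with disjoint item sets, all initially empty. An item is *used* if it lies in one of them. In each round, consider for all $j\in[\ell]$ and $d\in[k]$ the set function $X\mapsto f(X^d\mid G_j)$ on the unused items. Apply Lemma 6 with $v=\delta/k$ to each of these functions that reaches $3v$. Take the cheapest set $X$ returned, and add $X^d$ to the corresponding $G_j$. Stop when no function reaches $3v$, or when the used items cost more than $B$.

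Let $t_i$ be the cost of the used items after $i$ rounds, with $t_0=0$. The list $\Sigma$ consists of the numbers $\max\{t_i,1\}/(19\ell)$. If $t_i\le B$, then $i\delta/k\le\sum_jf(G_j)\le\ell$. So there are at most $k\ell^2+1$ rounds, which gives the bounds on $|\Sigma|$ and on the queries.

Now take the weights of $OPT$, and let $A$ be the set of items of weight above $\delta$. Then $|A|<\ell$. Divide the other items of $OPT$ into groups, closing a group as soon as its weight exceeds $\delta$. This gives at most $\ell$ groups, each of weight at most $2\delta$. Let $E$ be the most expensive group, or the empty set if there is none. Put $O_0=OPT-E$ and $\sigma_0=c(E)+1$. Since $c(OPT)\le B-1$,
$$c(O_0)\le B-\sigma_0,\qquad c(O_0-A)\le\ell\sigma_0.$$

Consider the state after the last round $i\ge0$ with $t_i<\sigma_0/2$. Note that $t_i\le B$. Let $Z$ be the part of $O_0-A$ whose items are unused.

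*Case 1: $f(Z\mid G_j)\ge3\delta$ for some $j$.* By subadditivity, the pairs of $Z$ in some single dimension have gain at least $3v$ over $G_j$. So round $i+1$ takes place, and it adds cost at most $18\ell\sigma_0$. Hence $\sigma_0/2\le t_{i+1}\le19\ell\sigma_0$, and $t_{i+1}\ge1$ by integrality. Take $\sigma=t_{i+1}/(19\ell)$ and $O=O_0$. Then $\sigma\le\sigma_0\le38\ell\sigma$, which gives both cost bounds. The value bound follows from (2.3).

*Case 2: $f(Z\mid G_j)<3\delta$ for all $j$.* Choose $j$ with $\omega(U(G_j))\le\delta$, and take
$$O=G_j\cup\big(O_0-(U(G_j)\cup U(Z))\big),\qquad\sigma=\max\{t_i,1\}/(19\ell)\le\sigma_0/2.$$
By (2.3), $f(O\cup Z)\ge f(OPT)-3\delta$. Also $f(Z\mid O)\le f(Z\mid G_j)<3\delta$, so the value bound holds. Next, $c(O)\le t_i+B-\sigma_0\le B-\sigma$. Finally, all items of $O-A$ are used, so $c(O-A)\le t_i\le19\ell\sigma$. □

### 4.2 Bounding the marginal densities

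Fix $\sigma$, $O$ and $A$ as in Lemma 7, and measure costs in units of $\sigma$. Then $c(O)\le B-1$, and in particular $B\ge1$.

The pass in Line 2 starts with empty solutions $T_1,\dots,T_\ell$ and scans all items. For an item $a$, it computes $y_a=\max_{j,d}\Delta_{a,d}(T_j)$. If $y_a>Lc(a)$, it inserts $(a,d)$ into $T_j$ for a maximizing choice of $j$ and $d$. The *raised cost* of $a$ is $\hat c(a)=\max\{c(a),y_a/L\}$. The pass makes $O(k\ell n)$ queries.

**Lemma 8.** *There is $T\in\{T_1,\dots,T_\ell\}$ such that $O'=O-U(T)$ satisfies*
$$f(O')\ge f(OPT)-7\delta,\qquad \hat c(T\cup O')\le B-\tfrac12,\qquad\hat c(O'-A)\le38\ell^2+\tfrac12.$$
*Moreover, $\Delta_{a,d}(T)\le L\hat c(a)$ for all $a\notin U(T)$ and $d\in[k]$.*

*Proof.* Each $T_j$ stays feasible. Indeed, if it is feasible before an insertion, then afterwards $f(T_j)\le2$, and so $c(T_j)\le f(T_j)/L\le1\le B$. The inserted items therefore have total raised cost $\sum_jf(T_j)/L\le\ell/L=\frac12$. All other items keep their costs. This proves the two cost bounds for every choice of $T$.

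The sets $U(T_j)$ are disjoint, so one of them has weight at most $\delta$ with respect to $O$. For that choice, (2.3) gives the value bound. Lastly, $\Delta_{a,d}(T)\le y_a\le L\hat c(a)$ by Lemma 1. □

From now on, $c$ denotes the raised cost. A solution that is feasible under the raised costs is feasible in the original instance. Split $O'$ into the part $P_0$ with small items and the part $O^+=\{o_1,\dots,o_m\}$ with large items. Lemma 8 gives
$$c(P_0)\le38\ell^2+\tfrac12+\ell\eta\le K,\qquad m\le\ell+K/\eta\le2K/\eta.$$
We follow the branch that guesses this $T$ and this $m$.

### 4.3 The phases

Write $\alpha=\alpha_k$. For $i=0,\dots,\ell$, define
$$w_i=\max\{0,\ 1-(1-\alpha)e^{i\delta}\},\qquad u_i=\frac{w_i}{1-w_i},\qquad s_i=1-i\delta.$$
The next lemma is where the two terms in the definition of $\alpha_k$ are used.

**Lemma 9.** *We have $w_0=\alpha$ and $w_\ell=0$. For $1\le i\le\ell$,*
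$$w_{i-1}-w_i\le\delta(1-w_i),\qquad u_i\le2,\qquad\Big(1-\frac1k\Big)u_i\le s_i.$$

*Proof.* Since $\alpha\le1-\frac1e$, the number $t^*=-\ln(1-\alpha)$ is at most 1. Hence $w_\ell=0$ and $u_i\le u_0\le e-1$. The first inequality follows from $1-w_{i-1}\ge e^{-\delta}(1-w_i)\ge(1-\delta)(1-w_i)$.

The last inequality is trivial if $w_i=0$. Otherwise $t=i\delta$ lies in $[0,t^*]$, and we need
$$\Big(1-\frac1k\Big)\Big(\frac{e^{-t}}{1-\alpha}-1\Big)\le1-t.$$
The left side is convex in $t$, so it suffices to check the endpoints. At $t=0$ the inequality is equivalent to $\alpha\le\frac k{2k-1}$. At $t=t^*$ it says that $t^*\le1$. □

Let $P=P_0-U(S)$ be the part of $P_0$ whose items have not yet been taken. During phase $i$, we track
$$\Psi=c(S)+s_i\,c(P),\qquad\Phi=(1-w_i)F(S)+w_iF(S\cup P\cup O^+).$$
Before phase 1 we use the index $i=0$. We also write
$$H=F(P\cup O^+\mid S),\qquad Y=\sum_{(a,d)\in P}F(\{(a,d)\}\mid S),$$
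$$y_r=F(\{o_r\}\mid S),\qquad D=\sum_{a\in U(P)}\sum_{d\in[k]}F(\{(a,d)\}\mid S).$$
The table will stay compatible with $O^+$, so these quantities are well defined. The solution $S$ and the table only grow, and $P$ only shrinks. By (2.1) and monotonicity, none of $H$, $Y$, $y_r$ and $D$ ever increases. Also,
$$\Phi=F(S)+w_iH,\qquad 0\le H\le1,\qquad H\le Y+\sum_ry_r.\tag{4.3}$$

**The guesses in Line 5.** Let $C$ be the value of $c(P)$ at the start of phase $i$. The function $h=F(\cdot\mid S)$ satisfies (3.1), by Lemma 8 and because $T\subseteq S$. We repeatedly take the candidate provided by Lemma 5 with $s=s_i$ and $u=u_i$, calling it an *(a)-batch* or a *(b)-batch* according to its property. We stop, possibly at once, when $Y\le2\delta$ or when the (a)-batches of this phase have total net cost at least $\delta C$.

**The guesses in Line 6.** For row $r$, let $v$ be $y_r\in[0,1]$ rounded down to a multiple of $\delta/m$. Then $o_r$ is in the list. We take the first listed pair that is compatible with $O^+$. Only $(k-1)m$ pairs are incompatible with $O^+$, so its position is at most $km$. Its cost is at most that of $o_r$.

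**Lemma 10.** *On this branch, at most $M$ (b)-batches and at most $2K/\eta$ (a)-batches are taken in total, and together they cost at most $2K$. At the end, $S\cup R$ is feasible for every outcome of $R$.*

*Proof.* Initially $D\le kLK$. Each (b)-batch lowers $D$ by at least $\gamma\nu/(2k)$, and $D\ge0$. So there are at most $M$ such batches.

At the start of a phase, the change from $s_{i-1}$ to $s_i$ lowers $\Psi$ by $\delta C$. Each batch raises $\Psi$ by its net cost. By the stopping rule, the (a)-batches of one phase raise it by at most $\delta C+2\eta$. Each (b)-batch raises it by less than $\eta$. Thus, at all times,
$$c(S)\le\Psi\le c(T)+c(P_0)+2\eta\ell+\eta M\le c(T)+c(P_0)+\tfrac12.$$
So the batches cost at most $K+\frac12\le2K$. Each (a)-batch costs at least $\eta$, which bounds their number. Finally, $c(R)\le c(O^+)$, and hence $c(S\cup R)\le c(T\cup O')+\frac12\le B$. □

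In particular, the number of repetitions is within the limit in Line 5, so the algorithm does explore this branch.

**Lemma 11.** *At the end of this branch, $F(S)\ge\alpha f(OPT)-20\delta$.*

*Proof.* Let $H^{(i)}$, $Y^{(i)}$ and $y_r^{(i)}$ be the values at the end of phase $i$, and let $H^{(0)}$ be the initial value of $H$. We bound the three kinds of change to $\Phi$ in phase $i$.

*Changing the weight.* By (4.3) and Lemma 9, replacing $w_{i-1}$ by $w_i$ lowers $\Phi$ by at most $\delta(1-w_i)H^{(i-1)}$.

*Adding batches.* Taking $(X,d)$ raises $F(S)$ by $h(X^d)$. The solution $S\cup P\cup O^+$ loses only those pairs of $P$ whose item is in $X$ and whose dimension is not $d$. By (2.1) and monotonicity, its $F$-value falls by at most $\mathrm{loss}(X,d)$. Hence $\Phi$ changes by at least
$$(1-w_i)\big(h(X^d)-u_i\,\mathrm{loss}(X,d)\big).$$
For a (b)-batch, this is at least $-\mathrm{loss}(X,d)\ge-L\eta$. For an (a)-batch, it is at least $(1-w_i)\lambda_X\,\mathrm{net}(X)-4\gamma c(X)$, where $\lambda_X>0$ is the value of $\lambda$ when $X$ is taken.

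Summing over the (a)-batches of the phase, we claim that
$$\sum_X\lambda_X\,\mathrm{net}(X)\ge\delta\,(Y^{(i)}-2\delta).$$
This is clear if $Y^{(i)}\le2\delta$. Otherwise $Y>2\delta$ throughout the phase, so $C>0$ and the net costs sum to at least $\delta C$. Each $\lambda_X$ is at least $(Y^{(i)}-2\delta)/C$, and the claim follows.

*Filling cells.* Row $r$ chooses the previously empty cell $(r,i)$ with probability $\delta$. Let $R_{-r}$ be the solution chosen from the other rows. Writing $(a,d)$ into the cell raises $F(S)$ by
$$\delta\,\mathbb E\,\Delta_{a,d}(S\cup R_{-r})\ge\delta\,\mathbb E\,\Delta_{a,d}(S\cup R)\ge\delta v\ge\delta\big(y_r^{(i)}-\delta/m\big),$$
where $R$ refers to the table before the change. It does not lower $F(S\cup P\cup O^+)$. So Line 6 raises $\Phi$ by at least $\delta(1-w_i)\big(\sum_ry_r^{(i)}-\delta\big)$.

We now add these bounds over all phases. By (4.3) and Lemma 10, the total decrease of $\Phi$ is at most
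$$\sum_{i=1}^\ell\delta(1-w_i)\big(H^{(i-1)}-H^{(i)}+3\delta\big)+4\gamma\cdot2K+ML\eta\le\delta+3\delta+8\delta+\delta=13\delta.$$
Here we used that the differences $H^{(i-1)}-H^{(i)}$ are non-negative and sum to at most 1. Initially $\Phi\ge\alpha f(O')\ge\alpha f(OPT)-7\delta$. At the end $\Phi=F(S)$, because $w_\ell=0$. □

We can now finish the proof of Theorem 1. By Lemmas 10 and 11, some outcome $S\cup R$ is feasible and has value at least $\alpha_kf(OPT)-20\delta\ge(\alpha_k-\epsilon)f(OPT)$.

Every branch makes $\ell^{O(k)}$ guesses with $\ell^{O(k)}$ options each, so there are $2^{\ell^{O(k)}}$ branches. A branch evaluates $f$ or $F$ at $\ell^{O(k)}n$ solutions, and one evaluation of $F$ takes $\ell^m\le2^{\ell^{O(k)}}$ queries. The total is $2^{\ell^{O(k)}}n=2^{(1/\epsilon)^{O(k)}}n$. □

## 5 Extensions

We first remove the dependence of the constant on $k$, and then turn to lower bounds.

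**Many dimensions.** For large $k$, the ratio $\alpha_k$ is close to $\frac12$, and it suffices to place every chosen item in a best dimension.

**Proposition 1.** *For every $k\ge2$, under the normalization of Section 2, a deterministic algorithm with $\ell^{O(\ell)}nk$ queries finds a feasible solution of value at least $\frac12f(OPT)-2\delta$.*

*Proof.* The algorithm has two stages and returns the best result over all guesses.

1. Guess $0\le m<\ell$ and start with $S=\varnothing$. Repeat the following $m$ times. Guess $v\in\{0,\delta^2,2\delta^2,\dots,1\}$ and $q\in[\ell^2]$. List by non-decreasing cost the items outside $U(S)$ whose best gain is at least $v$, and add the $q$-th one in a best dimension. Abandon the branch if there is no such item or if $S$ becomes infeasible.
2. Let $b=B-c(S)>0$ and $G=\varnothing$. Make one pass for each threshold $\tau=\frac2b(1+\delta)^{-j}$, $j=0,1,\dots$, ending with the first threshold that is at most $\delta/b$. A pass scans the unselected items. It adds $a$ to $G$ in a best dimension if $c(G)+c(a)\le b$ and the gain over $S\cup G$ is at least $\tau c(a)$. The result is $S\cup G$.

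There are $\ell^{O(\ell)}$ branches, each with $O(nk\ell\log\ell)$ queries.

Take the weights of $OPT$, and let $o_1,\dots,o_m$ be its pairs whose items have weight above $\delta$. Let $S_r$ be the solution after step $r$ of Stage 1. In step $r$, let $v$ be $f(\{o_r\}\mid S_{r-1})$ rounded down to a multiple of $\delta^2$. Take the first listed item that is the item of $o_r$ or has weight at most $\delta^2$. This rule never takes the item of a later $o_{r'}$, so the item of $o_r$ is always listed. Fewer than $\ell^2$ items have weight above $\delta^2$, so the position is at most $\ell^2$. The chosen item costs no more than that of $o_r$.

Obtain $Z$ from $OPT\setminus\{o_1,\dots,o_m\}$ by deleting its most expensive item, if any, and then all items of $U(S)$. The deleted items have total weight at most $\delta+m\delta^2\le2\delta$. In $\{o_1,\dots,o_m\}\cup Z$, replace $o_1,\dots,o_m$ in turn by the chosen pairs. The $r$-th replacement loses at most $f(\{o_r\}\mid S_{r-1})\le f(S_r)-f(S_{r-1})+\delta^2$. Together with (2.3), this gives
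$$f(OPT)\le f(S\cup Z)+f(S)+3\delta.\tag{5.1}$$

Because the most expensive item was deleted, each $a\in U(Z)$ satisfies $c(a)\le b-c(Z)$, and hence $c(a)\le b/2$. In the first pass of Stage 2, we have $c(G)\le\frac b2f(G\mid S)\le\frac b2$. So every item of $Z$ fits during that pass.

We apply Lemma 2 and bound its last sum. Suppose first that every item of $Z$ fits whenever it is scanned. Then after the last pass, the sum is at most $\delta c(Z)/b\le\delta$.

Otherwise, consider the first moment when a scanned item of $Z$ does not fit, and let $\tau$ be the current threshold. At this moment $c(G)>c(Z)$. Every item of $Z-U(G)$ failed the gain test in the previous pass. The sum is therefore at most
$$(1+\delta)\tau\,c(Z-U(G))\le(1+\delta)\tau\,c(G-U(Z))\le(1+\delta)\big(f(G\mid S)-\Gamma\big).$$

Since $0\le\Gamma\le f(G\mid S)\le1$, both cases give $f(S\cup Z)\le f(S\cup G)+f(G\mid S)+\delta$. This inequality remains true as $G$ grows. With (5.1), it yields $f(OPT)\le2f(S\cup G)+4\delta$. □

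**Theorem 2.** *For every $\epsilon\in(0,\frac12]$, there is a deterministic algorithm for the monotone kSKM that, for all $k\ge2$, has ratio $\alpha_k-\epsilon$ and makes at most $C_\epsilon nk$ queries, where $C_\epsilon=2^{(1/\epsilon)^{O(1/\epsilon)}}$.*

*Proof.* If $k\le\ell$, use Theorem 1. If $k>\ell$, then $\alpha_k\le\frac12+\frac1{4k-2}\le\frac12+\delta$, and Proposition 1 gives value at least $\alpha_kf(OPT)-3\delta$. □

For fixed $\epsilon$, the work outside the oracle is polynomial, as it consists of sorting, scanning and rational arithmetic on costs and oracle values. The numbers $w_i$ appear only in the analysis.

**Lower bounds.** Fix $k\ge2$ and $\epsilon>0$. Chen [3, Theorem 1.1] proved that a randomized $(\frac k{2k-1}+\epsilon)$-approximation for unconstrained monotone $k$-submodular maximization needs exponentially many queries. This problem is the kSKM with $B=c(V)$.

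Likewise, polynomially many queries cannot give the ratio $1-\frac1e+\epsilon$ for a monotone submodular function $g$ under a cardinality constraint. This is a theorem of Nemhauser and Wolsey; see [16] for randomized algorithms. That problem is the kSKM with unit costs and $f(S)=g(U(S))$, which is $k$-submodular by Lemma 1. So $\alpha_k$ cannot be replaced by a larger constant in Theorems 1 and 2.

The number of queries is also optimal up to the factor $C_\epsilon$. The proof adapts the lower bound for submodular functions in [11, 12].

**Proposition 2.** *For every constant $\beta\in(0,1]$, any randomized $\beta$-approximation for the monotone kSKM makes $\Omega(nk)$ queries in the worst case, even with unit costs and $B=1$.*

*Proof.* Let $t=\lceil2/\beta\rceil$ and $f_0(S)=\min\{|S|,t\}$. For a pair $p$, let $f_p(S)=t$ if $p\in S$, and $f_p(S)=f_0(S)$ otherwise. This is a non-negative additive function truncated at $t$, so it is monotone and $k$-submodular by Lemma 1. Its optimal value is $t$.

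Suppose the algorithm makes at most $q$ queries. Fix its random bits and run it on $f_0$. Its output and its queries of size below $t$ contain at most $tq+1$ pairs in total. For every other pair $p$, the run on $f_p$ is identical and returns value at most 1. For a uniformly random $p$, the expected value is thus at most $1+t(tq+1)/(nk)$. This must be at least $\beta t$, so $tq+1\ge\beta nk/2$. □

## 6 Discussions

The greedy algorithms of [15, 17] enumerate actual pairs of an optimal solution, and each enumerated pair multiplies the number of queries by $nk$. Algorithm 2 guesses only rounded values and positions in short lists, so its number of branches does not depend on $n$. Its better ratio comes from Lemma 4 and from the net cost. Taking an optimal item in a wrong dimension destroys value, but it also frees the budget reserved for that item. Lemma 9 shows that the second effect pays for the first up to the ratio $\alpha_k$.

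Three questions remain. The first is whether the ratio $\alpha_k-\epsilon$ can be obtained deterministically with $\mathrm{poly}(1/\epsilon)\cdot nk$ queries. The second is what can be achieved with linearly many queries when only feasible solutions may be queried, since Lemmas 3 and 6 evaluate infeasible ones. The third is whether the approach extends to non-monotone functions, which our proofs do not cover.
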